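# Superlinear Convergence of a Feasible SQP Algorithm without Strict Complementarity: A Dichotomy and Its Undecidability

Claude

*Autonomous unpublished manuscript*

***Abstract*—The feasible SQP algorithm of Luo, Chen, Luo and Zhu solves one equality constrained sub-problem per iteration and releases constraints according to the signs of least-squares multipliers. We ask which of its runs converge superlinearly when strict complementarity fails. Assume the usual regularity conditions, and that the algorithm eventually uses the correct active set and unit steps. We prove that a convergent run is then either (s+1)-step Q-superlinear, where s is the number of weakly active constraints, or no faster than linear. Both cases occur, so the published superlinear convergence theorem is false. Which case occurs is undecidable. For each Armijo parameter there is one problem, the minimization of ‖x‖²/2 over a rational polyhedral cone, on which superlinear convergence from a given rational point encodes the halting problem. Here the algorithm uses the exact Hessian and exact arithmetic. The same construction shows that finite termination of the classical gradient projection method, with Armijo halving along the projection arc, is undecidable on one strictly convex quadratic program.**

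***Index Terms*—Feasible SQP method, Strict complementarity, Superlinear convergence, Gradient projection, Undecidability**

## I. Introduction

We study the nonlinear program

$$\min f(x)\quad \text{s.t.}\quad g_j(x)\le 0,\ j\in I=\{1,\dots,m\},\tag{1}$$

with Lagrangian $\mathcal L(x,u)=f(x)+\sum_j u_jg_j(x)$. At a KKT pair $(x^*,u^*)$, the active set $I_*$ splits into $I^+=\{j:u_j^*>0\}$ and the weakly active set $D=I_*\setminus I^+$. Strict complementarity means that $D=\emptyset$.

SQP methods with inequality constrained sub-problems do not need strict complementarity [3]. Equality constrained sub-problems are cheaper [4], but they need a rule for choosing the constraints to be released. Identification functions [5] provide one such rule. Luo, Chen, Luo and Zhu [1], following [2], use instead the least-squares multiplier $v$. They impose $p_j+\nabla g_j(x)^Td=0$ on the search direction, where

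$$p_j=\begin{cases}-v_j,& v_j<0,\\ g_j(x),& v_j\ge 0.\end{cases}\tag{2}$$

Theorem 4.5 of [1] asserts one-step superlinear convergence without strict complementarity. However, the first line of (2) prescribes a gradient step, and for $j\in D$ it may be selected infinitely often. Which runs, then, converge superlinearly? We obtain three results.

1) If the working set and the step size eventually behave as intended in [1], a regular run is either $(|D|+1)$-step Q-superlinear or no faster than linear. The negative parts of the multiplier estimates characterize the two cases (Theorem 3.3).

2) Which case occurs cannot be decided from the starting point, even on one fixed problem with linear constraints and objective $\frac12\|x\|^2$ (Theorem 5.1). All hypotheses of [1] hold, and at most one unit step is ever rejected.

3) The discontinuity of (2) is not essential to this phenomenon. Finite termination of Armijo gradient projection [6] is undecidable on one strictly convex quadratic program with nonnegativity constraints (Theorem 5.2).

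Under strict complementarity, gradient projection identifies the active set in finitely many steps [6, 7]. For recent work on identification in degenerate problems, see [8]. PSPACE-hardness is known for predicting the simplex method [9] and online gradient descent [10], and replicator dynamics in games is Turing complete [11]. We know of no earlier undecidability result for the order of convergence of an SQP method.

We borrow two ideas. The simulation of machines by piecewise linear maps is standard [12, 13]. The use of a clock to direct a computation in a network with symmetric weights comes from the theory of Hopfield networks [14, 15]. There, an unbounded computation uses an external oscillator, while an internal clock runs for a bounded time. Our clock is internal, and it runs forever inside a convergent descent method.

Section II recalls the algorithm, and Section III proves the dichotomy. Section IV embeds a machine in a quadratic form. Section V proves the undecidability theorems, and Section VI gives an example in two variables.

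## II. Description of Algorithm

Write $\mathbf 1$ for a vector of ones and $a_+$ for the componentwise positive part of $a$. Fix $\varepsilon_0\in(0,1)$, $\alpha\in(0,\frac12)$, $\tau\in(2,3)$ and a feasible point $x^0$. All arithmetic is exact.

**Algorithm A** [1].

*Step 1.* Starting from $\varepsilon=\varepsilon_0$, halve $\varepsilon$ until $\det(A_k^TA_k)\ge\varepsilon$, where $J_k=\{j:g_j(x^k)\ge-\varepsilon\}$ and $A_k=(\nabla g_j(x^k),\,j\in J_k)$.

*Step 2.* Put $v^k=-(A_k^TA_k)^{-1}A_k^T\nabla f(x^k)$ and define $p^k$ by (2). Let $d_0^k$ solve

$$\min\ \nabla f(x^k)^Td+\tfrac12d^TH_kd\quad\text{s.t.}\quad p^k+A_k^Td=0.$$

Stop if $d_0^k=0$.

*Step 3.* Compute

$$\delta_k=\frac{\|d_0^k\|\,(d_0^k)^TH_kd_0^k}{2|\mathbf 1^Tv^k|\,\|d_0^k\|+1},\qquad d^k=d_0^k-\delta_kA_k(A_k^TA_k)^{-1}\mathbf 1,$$

$$\tilde d^k=-A_k(A_k^TA_k)^{-1}\big(\|d_0^k\|^\tau\mathbf 1+g_{J_k}(x^k+d^k)-g_{J_k}(x^k)-A_k^Td^k\big).$$

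*Step 4.* Let $t_k$ be the first $t\in\{1,\frac12,\frac14,\dots\}$ for which $x^k+td^k+t^2\tilde d^k$ is feasible and has objective value at most $f(x^k)+\alpha t\nabla f(x^k)^Td^k$. Take this point as $x^{k+1}$, update $H_k$, and return to Step 1.

We consider infinite runs under the following assumptions.

**H2.1** The functions $f,g_j$ are $C^2$, and $x^k\to x^*$, where $(x^*,u^*)$ is a KKT pair. The active gradients at $x^*$ are linearly independent. The matrix $G=\nabla^2_{xx}\mathcal L(x^*,u^*)$ is positive definite on $\{d:\nabla g_{I^+}(x^*)^Td=0\}$.

**H2.2** The symmetric matrices $H_k$ are bounded and uniformly positive definite, and $(G-H_k)d^k=o(\|d^k\|)$.

**H2.3** For large $k$, $J_k=I_*$ and $t_k=1$.

Lemmas 4.3 and 4.4 of [1] assert H2.3. We assume it in Section III and verify it in our examples.

The examples have the form

$$\min\ \tfrac12\|x\|^2\quad\text{s.t.}\quad A^Tx\le0,\qquad A^TA=Q^{-1},\tag{3}$$

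where $Q$ is positive definite. If $Q$ is rational, $A$ can be chosen rational: take an $LDL^T$ factorization of $Q^{-1}$ and write each pivot as a sum of four rational squares. The solution is $x^*=0$, and every constraint is weakly active.

On (3) we take $H_k\equiv I$. This is the exact Hessian, and it is also what the damped BFGS update in [1] produces from $H_0=I$. We parametrize the feasible points in the range of $A$ by $x=-AQy$, $y\ge0$. Then $y=-g(x)$ and $f(x)=F(y):=\frac12y^TQy$. Define

$$T(y)_j=\begin{cases}y_j-(Qy)_j,&(Qy)_j<0,\\0,&(Qy)_j\ge0.\end{cases}$$

**Lemma 2.1** Apply Algorithm A to (3) at $x=-AQy$, with $y\ge0$ nonzero and sufficiently small. Put $y(t)=(1-t)y+tT(y)$.

1) The working set is $I$. The trial point for step $t$ is feasible and has parameter $y(t)+\eta\mathbf 1$, where $0<\eta=O(\|y\|^\tau)$. Up to a remainder $O(\|y\|^3)$, the acceptance test is

$$F(y(t))\le(1-2\alpha)F(y)+\alpha\,y^TQy(t).\tag{4}$$

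2) If $Qy\ge0$ and $Q\mathbf 1>0$, then this step and all later steps are unit steps, $x^k\to0$, and $\|x^{k+1}\|/\|x^k\|^\tau\to(\mathbf 1^TQ\mathbf 1)^{1/2}$.

*Proof.* 1) If $\|y\|_\infty\le\min\{\varepsilon_0,\frac12\det Q^{-1}\}$, every set tried in Step 1 equals $I$. Hence $v=Qy$, $p=T(y)-y$ and $d_0=-AQp$. The constraints are linear, so the trial point has parameter $y+tp+\eta\mathbf 1$ with $\eta=t\delta+t^2\|d_0\|^\tau$ and $0<\delta\le\|d_0\|^3$. Finally, $\nabla f(x)^Td=v^T(p+\delta\mathbf 1)$ and $v^Ty=2F(y)$. This gives (4).

2) Here $T(y)=0$ and $d_0=-x$, so the unit step is accepted. The next parameter is $(\delta+\|x\|^\tau)\mathbf 1$, to which the same argument applies. ∎

## III. The Rate of Convergence

Assume H2.1–H2.3. Put $s=|D|$, $r_k=\|x^k-x^*\|$ and, for large $k$,

$$y^k=-g_D(x^k),\qquad \nu^k=(-v_D^k)_+,\qquad S_k=\{j\in D:v_j^k<0\}.$$

Let $\bar y^{k+1}$ equal $y^k+\nu^k$ on $S_k$ and zero elsewhere. Define the symmetric matrix $Q$ by

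$$y^TQy=\min\{d^TGd:\ \nabla g_{I^+}(x^*)^Td=0,\ \nabla g_D(x^*)^Td=-y\}.\tag{5}$$

It is positive definite by H2.1, and for problem (3) it is the matrix $Q$ used there. Below, $C$ denotes constants independent of $k$.

**Lemma 3.1** The quantities $r_{k+1}$, $y^k$ and $v^k-u_{I_*}^*$ are $O(r_k)$. Moreover,

$$y^{k+1}=\bar y^{k+1}+o(r_k),\qquad v_D^{k+1}=Qy^{k+1}+o(r_k),\qquad r_{k+1}\le C\|y^{k+1}\|+o(r_k).$$

*Proof.* We restrict multipliers to $I_*$. The least-squares multiplier is a $C^1$ function near $x^*$, with value $u^*$ at $x^*$. Thus $y^k$, $v^k-u^*$ and $p^k$ are $O(r_k)$, and $v_j^k>0$ for $j\in I^+$.

The KKT matrices in Step 2 have bounded inverses. If $\lambda^k$ is the multiplier of the sub-problem, it follows that $d_0^k$ and $\lambda^k-u^*$ are $O(r_k)$. Step 3 then gives $x^{k+1}=x^k+d_0^k+o(r_k)$. Consequently $r_{k+1}=O(r_k)$, $g_{I^+}(x^{k+1})=o(r_k)$ and $y^{k+1}=\bar y^{k+1}+o(r_k)$.

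By H2.2,
$$\nabla_x\mathcal L(x^{k+1},\lambda^k)=(G-H_k)d_0^k+o(r_k)=o(r_k).$$
Hence $v^{k+1}=\lambda^k+o(r_k)$. With $\Delta=x^{k+1}-x^*$, the equations

$$G\Delta+\nabla g_{I_*}(x^*)(v^{k+1}-u^*)=0,\quad \nabla g_{I^+}(x^*)^T\Delta=0,\quad \nabla g_D(x^*)^T\Delta=-y^{k+1}$$

therefore hold up to $o(r_k)$. This is the nonsingular KKT system of (5). Its exact solution is linear in $y^{k+1}$ and has multiplier $Qy^{k+1}$ on $D$. ∎

The next lemma says that negative multipliers cannot disappear quickly, and that only they can sustain the error.

**Lemma 3.2** We have

1) $\|\nu^k\|\le C\|\nu^{k+1}\|+o(r_{k-1})$;

2) $r_{k+s}\le C\max_{k\le i<k+s}\|\nu^i\|+o(r_{k-1})$, where an empty maximum is zero.

*Proof.* 1) We may assume that $S=S_k$ is nonempty. The vector $(Qy^k)_S$ is a nonnegative combination of the columns of the row submatrix $Q_{S,\cdot}$. By Carathéodory's theorem, linearly independent columns suffice. There are finitely many choices of $S$ and of these columns, so there is $w\ge0$ with

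$$(Qw)_S=(Qy^k)_S=-\nu_S^k+o(r_{k-1}),\qquad \|w\|\le C\|\nu^k\|+o(r_{k-1}).$$

The vector $\bar y^{k+1}$ is supported on $S$, dominates $\nu^k$, and satisfies $Q\bar y^{k+1}\ge-\nu^{k+1}+o(r_k)$. By the symmetry of $Q$,

$$\|\nu^k\|^2\le(\nu^k)^T\bar y^{k+1}=-w^TQ\bar y^{k+1}+o(r_{k-1}^2)\le C\|\nu^k\|\,\|\nu^{k+1}\|+o(r_{k-1}^2).$$

Solving this quadratic inequality proves 1).

2) Let $\epsilon$ be the sum of the stated maximum and the norms of the $o(\cdot)$ terms of Lemma 3.1 at iterates $k,\dots,k+s$. Put $B_k=D$ and $B_{i+1}=B_i\cap S_i$. A coordinate outside $B_i$ has been reset at some step, and it has since grown by at most $O(\epsilon)$ per step. Thus $y_j^i=O(\epsilon)$ for $j\notin B_i$.

If $B_{k+s}=\emptyset$, then $y^{k+s}=O(\epsilon)$. Otherwise $B_{i+1}=B_i=:B$ for some $k\le i<k+s$. Then $v_B^i=-\nu_B^i$, so $Q_{BB}y_B^i=O(\epsilon)$. This gives $y^i=O(\epsilon)$, and again $y^{k+s}=O(\epsilon)$. Lemma 3.1 finishes the proof. ∎

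**Theorem 3.3** Under H2.1–H2.3, exactly one of the following holds:

(a) $r_{k+s+1}=o(r_k)$;

(b) $\liminf_k r_{k+1}/r_k>0$, so that the convergence is not even R-superlinear.

Case (a) holds if and only if $\|\nu^k\|=o(r_{k-1})$. If all entries of $Q$ are nonnegative, then (a) holds and $r_{k+2}=o(r_k)$.

*Proof.* The two cases exclude each other. Put $q=s+1$. Combine Lemma 3.2 with $\|\nu^k\|\le\|\bar y^{k+1}\|\le Cr_{k+1}+o(r_k)$. We obtain $C\ge1$ and $\epsilon_k\to0$ such that, for large $k$,

$$r_{k+1}\le Cr_k,\qquad r_k\le Cr_{k+1}+\epsilon_kr_{k-q}.\tag{6}$$

If (a) fails, there is $\kappa\in(0,1)$ with $r_{k_0}\ge\kappa r_{k_0-q}$ for arbitrarily large $k_0$. Put $\kappa'=\kappa(2C^2)^{-q}$, and choose such a $k_0$ with $\epsilon_k\le\kappa'/2$ for all $k\ge k_0$.

We prove by induction that $r_{k+1}\ge r_k/(2C)$ for $k\ge k_0$. Suppose this holds at the indices $k_0,\dots,k-1$. If $k\ge k_0+q$, then $r_k\ge(2C)^{-q}r_{k-q}$. If $k=k_0+i$ with $0\le i<q$, then

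$$r_k\ge(2C)^{-i}\kappa\, r_{k_0-q}\ge(2C^2)^{-i}\kappa\, r_{k-q}.$$

In both cases $r_k\ge\kappa'r_{k-q}$, and (6) completes the induction. Thus (b) holds.

If $\|\nu^k\|=o(r_{k-1})$, then Lemma 3.2(2) gives (a). Conversely, (a) and Lemma 3.2(1) give
$$\|\nu^k\|\le C\|\nu^{k+s}\|+o(r_{k-1})\le Cr_{k+s}+o(r_{k-1})=o(r_{k-1}).$$

Finally, suppose that $Q$ has nonnegative entries. For $j\in S_k$,
$$Q_{jj}y_j^k+\nu_j^k\le(Qy^k)_j-v_j^k=o(r_{k-1}).$$
Hence $\bar y^{k+1}$ and $r_{k+1}$ are $o(r_{k-1})$, which excludes (b). ∎

For $s=0$ this recovers one-step superlinear convergence under strict complementarity.

## IV. Simulation of a Counter Machine

A two-counter machine has finitely many states. Each state $q$ tests a counter $i(q)$ and selects the transition $(q,0)$ if that counter is zero, and $(q,1)$ otherwise. A transition $e$ either halts, or enters a new state and adds $\Delta_{e,i}\in\{-1,0,1\}$ to counter $i$. Counters never become negative.

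By Minsky's theorem [16, Ch. 14], there is such a machine $\mathcal M$ for which halting from initial counters $(n_0,0)$ is undecidable as a function of $n_0$. We fix this machine. Throughout, the *phase* $\ell$ is read modulo 3.

**Lemma 4.1** There are rational matrices $W_0,W_1,W_2$, and a rational vector $\zeta^0$ computable from $n_0$, such that the sequence $\zeta^{k+1}=(W_{k\bmod3}\,\zeta^k)_+$ has the following properties.

1) Each entry of $\zeta^k$ is zero or lies in $[2^{-n_0-k},1]$.

2) If $\mathcal M$ does not halt, every $\zeta^k$ has an entry equal to 1.

3) If $\mathcal M$ halts, then $\zeta^{k_*}=0$ for some $k_*\equiv0\pmod 3$, and every earlier $\zeta^k$ has an entry equal to 1.

*Proof.* At phase 0, store the indicator vector $a$ of the state and the numbers $\xi_i=2^{-n_i}$, where $n_1,n_2$ are the counters. Write $u=\sum_qa_q$, which equals 1.

The first map copies $(a,\xi)$ and appends $\phi_q=(a_q+2\xi_{i(q)}-2u)_+$. This is 1 when $q$ is the current state and its counter is zero, and it is 0 otherwise.

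The second map outputs the transition indicators $\chi_{(q,0)}=\phi_q$ and $\chi_{(q,1)}=a_q-\phi_q$. It also outputs $\psi_{e,i}=(\xi_i+\chi_e-u)_+=\xi_i\chi_e$.

The third map outputs
$$a_q'=\sum_{e\text{ entering }q}\chi_e,\qquad \xi_i'=\sum_{e\text{ not halting}}2^{-\Delta_{e,i}}\psi_{e,i}.$$
This encodes the next configuration, or is zero after a halting transition. Each output is the positive part of a linear form in the preceding vector, and the three properties follow. ∎

A symmetric matrix transmits signals backwards as well as forwards. We suppress the backward signals with a clock of period three. We treat two coordinate rules together, each acting on a value $y\ge0$ and a partial derivative $v$:

- **Rule S:** $\Phi_\ell(y,v)=y-v$ if $v<0$, and $0$ otherwise. Here $t_0=t_1=t_2=1$.
- **Rule P:** $\Phi_\ell(y,v)=(y-t_\ell v)_+$, with $(t_0,t_1,t_2)=(\frac12,1,1)$.

Both satisfy $\Phi_\ell(0,v)=t_\ell(-v)_+$, and $\Phi_\ell(y,v)=0$ whenever $v\ge2y$.

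A *clock* consists of a rational positive definite $3\times3$ matrix $R$, rational vectors $\bar c^\ell\ge0$ and rational numbers $\omega_\ell>0$ with

$$\Phi_\ell(\bar c^\ell,R\bar c^\ell)=\omega_\ell\,\bar c^{\ell+1}.$$

Coordinates are indexed by $0,1,2$. We require that $\bar c^\ell$ vanish exactly in coordinate $\ell+1$. We also require that coordinate $\ell-1$ still be sent to zero if its derivative is slightly perturbed.

**A clock for Rule S.** For an integer $N\ge4$, put
$$R=\frac{4I-\mathbf 1\mathbf 1^T}{N^2+3}.$$
Let $\bar c^\ell$ have entries $(N,1,0)$ in positions $(\ell-1,\ell,\ell+1)$. In these positions,
$$R\bar c^\ell=\frac{(3N-1,\ 3-N,\ -N-1)}{N^2+3}.$$
The updated vector is $\rho\,(0,N,1)$, where $\rho=(N+1)/(N^2+3)<\frac12$. Thus $\omega_\ell=\rho$ for every $\ell$.

**A clock for Rule P.** For rational $0<\mu\le\frac1{20}$, put $\mu'=35\mu^2/2$ and

$$R=\begin{pmatrix}\frac43-\mu'&-\mu&\mu'\\-\mu&\frac{13}{12}&-3\mu\\\mu'&-3\mu&3+\mu'\end{pmatrix}.$$

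This matrix is strictly diagonally dominant, hence positive definite. Table I shows that it is a clock with $(\omega_0,\omega_1,\omega_2)=(1,1,\sigma)$, where $\sigma=\mu^2(1-\mu')/6$.

TABLE I. THE CLOCK FOR RULE P

| $\ell$ | $\bar c^\ell$ | $\bar c^\ell-t_\ell R\bar c^\ell$ |
|---|---|---|
| 0 | $(6,\ 0,\ 6)$ | $(2,\ 12\mu,\ -3-6\mu')$ |
| 1 | $(2,\ 12\mu,\ 0)$ | $(-\frac23+47\mu^2,\ \mu,\ \mu^2)$ |
| 2 | $(0,\ \mu,\ \mu^2)$ | $(6\sigma,\ -\frac{\mu}{12}+3\mu^3,\ 6\sigma)$ |

Given a clock, introduce clock variables $c\in\mathbb R^3$, blocking variables $b\in\mathbb R^3$, and vectors $z_0,z_1,z_2$ of the sizes in Lemma 4.1. With $V_\ell=(\omega_\ell/t_\ell)W_\ell$, define

$$F_0=\tfrac12c^TRc+\sum_{\ell=0}^2\Big(\tfrac12L_\ell b_\ell^2-\gamma c_\ell b_\ell+b_\ell\mathbf 1^Tz_\ell+\tfrac12M\|z_\ell\|^2-z_{\ell+1}^TV_\ell z_\ell\Big).$$

Fix an integer $M\ge2$ so that the $z$-block is positive definite. Put $\beta_{\ell+1}=t_\ell\bar c_\ell^\ell/\omega_\ell>0$. A *standard state* of phase $\ell$, scale $\theta>0$ and content $\zeta$, with $0\le\zeta\le\mathbf 1$, is a point with

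$$c=\theta\bar c^\ell,\qquad z_\ell=\gamma^2\theta\zeta,\qquad |b_{\ell-1}-\gamma\beta_\ell\theta|\le\gamma^{3/2}\theta,\tag{7}$$

and all other variables zero.

**Lemma 4.2** Let $\gamma>0$ be sufficiently small, and then let the $L_\ell$ be sufficiently large. Suppose that $(W_\ell\zeta)_+\le\mathbf 1$. Applying $\Phi_\ell$ with the gradient of $F_0$ to (7) gives a standard state of phase $\ell+1$, scale $\omega_\ell\theta$ and content $(W_\ell\zeta)_+$. The new state satisfies the inequality in (7) with half the allowed tolerance.

*Proof.* Table II lists all partial derivatives and new values.

TABLE II. ONE STEP FROM A STANDARD STATE

| Variable | Partial derivative | New value |
|---|---|---|
| $c_j,\ j=\ell,\ell+1$ | $\theta(R\bar c^\ell)_j$ | $\omega_\ell\theta\bar c_j^{\ell+1}$ |
| $c_{\ell-1}$ | $\theta(R\bar c^\ell)_{\ell-1}-\gamma b_{\ell-1}$ | $0$ |
| $b_\ell$ | $-\gamma c_\ell+\mathbf 1^Tz_\ell$ | $t_\ell(\gamma c_\ell-\mathbf 1^Tz_\ell)$ |
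| $b_{\ell+1}$ | $0$ | $0$ |
| $b_{\ell-1}$ | $L_{\ell-1}b_{\ell-1}-\gamma c_{\ell-1}$ | $0$ |
| $z_\ell$ | $Mz_\ell$ | $0$ |
| $z_{\ell+1}$ | $-V_\ell z_\ell$ | $\omega_\ell(W_\ell z_\ell)_+$ |
| $z_{\ell-1}$ | $b_{\ell-1}\mathbf 1-V_{\ell-1}^Tz_\ell$ | $0$ |

In the second row, the perturbation $\gamma b_{\ell-1}=O(\gamma^2\theta)$ does not prevent the reset. In the third row, the new value is $\gamma\beta_{\ell+1}\omega_\ell\theta+O(\gamma^2\theta)$. In the fifth row, the derivative exceeds $2b_{\ell-1}$ for large $L_{\ell-1}$. In the last row the derivative is positive, since $b_{\ell-1}$ is of order $\gamma\theta$ and $z_\ell=O(\gamma^2\theta)$. ∎

Thus the blocking variables act on the clock only through the coordinate that is about to be reset. The computation does not disturb the clock at all.

## V. Undecidability Results

In this section, $O_*(\cdot)$ denotes a bound whose constant is independent of the large parameter $L$, the input and the iteration. Constants in $O(\gamma)$ and $O(\sqrt\gamma)$ depend only on the clock and the machine. All entries of the matrices are chosen rational.

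**Theorem 5.1** For each $\alpha\in(0,\frac12)$ there are a problem (3), with $A$ rational and of full column rank, and a number $\rho\in(0,1)$ with the following property. For any $\varepsilon_0\in(0,1)$ and $\tau\in(2,3)$, there is a computable sequence of rational feasible points $x^0(n_0)$ from which Algorithm A, with $H_k\equiv I$, behaves as follows.

1) If $\mathcal M$ halts on $n_0$, exactly one step has length $\frac12$, all others have length 1, and $x^k\to0$ with Q-order $\tau$.

2) Otherwise all steps have length 1, and $\|x^k\|/\rho^k$ stays between two positive constants.

All these runs satisfy H2.1–H2.3, and the starting points may be placed in any prescribed neighborhood of the solution. In particular, on this fixed problem it is undecidable whether the run from a given rational point converges Q-superlinearly, and likewise R-superlinearly.

*Proof.* **Construction.** Take the clock for Rule S, with $N$ so large that $\rho^2<1-2\alpha$, and put $L_0=L_1=L_2=L$. Add two scalar variables. The variable $h$ will detect halting, and $a$ will cancel the correction terms of Step 3. Define $Q$ by

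$$\tfrac12y^TQy=F_0+\frac{L}{2K^2}h^2+Kh\Lambda+\frac L2a^2+a\Gamma,$$

where

$$\Lambda=\gamma^2\sum\nolimits'y_j+\gamma^{-2}\mathbf 1^Tz_0-b_2,\qquad \Gamma=P\,\mathbf 1^Tb+\sum_{j\in(c,z)}\Gamma_jy_j.$$

The primed sum runs over all coordinates of $(c,b,z)$ except $b_2$. The coefficients $\Gamma_j$ are determined by

$$(Q\mathbf 1)_j=1\quad\text{for every coordinate }j\text{ of }c\text{ or }z.\tag{8}$$

They do not depend on $P$ or $L$.

We choose the parameters in this order: $\gamma$ small, $K$ large, $P$ large, $L$ large, and finally a rational scale $\bar\theta$ small. Only $\bar\theta$ depends on $\varepsilon_0$ and $\tau$. Choose $P$ so that $\Gamma\ge\theta$ at every standard state of scale $\theta$.

The $(c,z)$-block of $Q$ is positive definite. As $L\to\infty$, the remaining diagonal entries tend to infinity and all other entries stay fixed. Hence $Q$ is positive definite and $Q\mathbf 1>0$ for large $L$. Take the corresponding problem (3).

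Put $\theta_k=\bar\theta\,2^{-n_0}\rho^k$. Start from the standard state $y^0$ of phase 0, scale $\theta_0$ and content $\zeta^0$, with $b_2=\gamma\beta_0\theta_0$ and $h=a=0$. Set $x^0=-AQy^0$. We claim that, up to and including the time $k_*$ (forever if $\mathcal M$ does not halt),

$$y^k=\hat y^k+\eta_k\mathbf 1,\qquad 0\le\eta_k\le\theta_k^2,\tag{9}$$

where $\hat y^k$ is standard with phase $k$, scale $\theta_k$ and content $\zeta^k$. Assume (9) at some $k$, and drop the index.

**The map $T$.** At $\hat y$, the derivatives in $(c,b,z)$ are those of Table II. The derivative in $a$ is $\Gamma>0$, and the derivative in $h$ is $K\Lambda$.

Before time $k_*$ we have $\Lambda>0$. Indeed, $b_2=0$ at phases 1 and 2, while at phase 0 we have $\gamma^{-2}\mathbf 1^Tz_0\ge\theta>b_2$. At time $k_*$ we have $z=0$ and $\Lambda=-b_2(1+O(\gamma))$.

Since $Q\mathbf 1>0$, a nonnegative derivative at $\hat y$ remains nonnegative at $y$. By Lemma 4.1, each negative derivative at $\hat y$ has magnitude at least a fixed multiple of $2^{-n_0-k}\theta$. Since $\eta\le\bar\theta\,2^{-n_0-k}\theta$, it remains negative at $y$ when $\bar\theta$ is small. In such a coordinate,

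$$T(y)_j=T(\hat y)_j+\eta\,\big(1-(Q\mathbf 1)_j\big).$$

By (8), $T(y)$ and $T(\hat y)$ therefore agree exactly, except for errors $O(\theta^2)$ in $b_\ell$ and, at time $k_*$, in $h$. For $k<k_*$, Lemma 4.2 shows that $T(y)$ is a standard state with the next phase, scale and content.

**Steps before halting.** Put $E=\frac12L\hat b_{\ell-1}^2$, which is of order $L\theta^2$. Terms of order $\theta^3$, whose constants may depend on $L$, are $O_*(\theta^2)$ once $\bar\theta$ is small. We obtain

$$F(y)=E+O_*(\theta^2),\qquad F(T(y))=(\rho^2+O(\sqrt\gamma))E+O_*(\theta^2).$$

Also $y^TQT(y)=O_*(\theta^2)$, because the negative derivatives at $\hat y$ do not involve $L$. Since $\rho^2<1-2\alpha$, test (4) accepts $t=1$ when $\gamma$ is small and $L$ is large. By Lemma 2.1, the new shift is $O(\theta^\tau)$, which is at most $\rho^2\theta^2$ for small $\bar\theta$. This proves (9) by induction, and with it assertion 2).

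**The halting step.** At time $k_*$, the $h$-coordinate of $T(\hat y)$ is $K\hat b_2(1+O(\gamma))$. Its diagonal term contributes $(1+O(\gamma))E$ to $F$. For $t\in\{1,\frac12\}$, the two sides of (4) are, up to $O_*(\theta^2)$,

$$\big((1-t)^2+t^2(1+\rho^2)+O(\sqrt\gamma)\big)E\qquad\text{and}\qquad(1-2\alpha t)E.$$

The unit step is rejected. The half step is accepted, since $\frac12+\frac14\rho^2<1-\alpha$.

The next iterate is $\frac12\tilde y+O(\theta^2)$, where $\tilde y=\hat y+T(\hat y)$. In $\tilde y$ we have $a=0$, $b_2=\hat b_2$ and $h\ge Kb_2/2$. We check that every entry of $Q\tilde y$ is at least $\theta$. Below, $C$ is independent of $K$, $P$ and $L$.

- For a coordinate of $(c,b,z)$ other than $b_2$, the entry is at least $\gamma^2Kh-C\theta$. This exceeds $\theta$ for large $K$.
- For $b_2$, the entry is at least $Lb_2-Kh-C\theta$. This exceeds $\theta$ for large $L$.
- For $h$, the entry is at least $Lh/K^2-Kb_2$. This also exceeds $\theta$ for large $L$.
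- For $a$, the entry is $\Gamma(\hat y)+\Gamma(T(\hat y))\ge\theta$.

Thus $Qy^{k_*+1}>0$ for small $\bar\theta$, and Lemma 2.1(2) proves assertion 1).

In both cases $J_k=I$ for all $k$, and H2.1–H2.3 hold. A procedure deciding superlinear convergence would decide whether $\mathcal M$ halts. ∎

Replacing (2) by the continuous rule $p_j=\max\{g_j,-v_j\}$ changes $T(y)$ into $(y-Qy)_+$, a gradient projection step. The classical method [6] for

$$\min\ F(y)=\tfrac12y^TQy\quad\text{s.t.}\quad y\ge0\tag{10}$$

uses $y(t)=(y-tQy)_+$. It takes the first $t\in\{1,\frac12,\frac14,\dots\}$ with $F(y(t))\le F(y)+\alpha\nabla F(y)^T(y(t)-y)$. This inequality is exactly (4).

With a constant step, finite termination on (10) is easy to decide. Put $W=I-tQ$ and suppose $y'=(Wy)_+\ne0$. Then $y^TWy'=\|y'\|^2>0$, so $(Wy')_+\ne0$. Thus the method terminates at the first step or never. The line search changes this completely.

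**Theorem 5.2** For each $\alpha\in(0,\frac12)$ there are a rational positive definite matrix $Q$ and a computable sequence of rational points $y^0(n_0)\ge0$ with the following property. If $\mathcal M$ halts on $n_0$, Armijo gradient projection on (10) reaches the solution in finitely many iterations. Otherwise its active set changes at every iteration. Hence both finite termination and eventual constancy of the active set are undecidable on this fixed problem.

*Proof.* Choose a rational $\kappa$ with $(1-2\alpha)/4<\kappa<1-2\alpha$. Take the clock for Rule P, with $\mu$ so small that $\sigma^2<\kappa^3$. Put $L_{\ell-1}=L\kappa^\ell/\beta_\ell^2$ for $\ell=0,1,2$. Add one variable $h$, and set

$$F=F_0+\tfrac12M'h^2+h\Lambda,\qquad \Lambda=\tfrac16(c_1+c_2+b_1-2c_0)+2\gamma^{-2}\sum_\ell\mathbf 1^Tz_\ell.$$

Choose $\gamma$ small, and then $M'\ge3$ so that the $(c,z,h)$-block is positive definite. For large $L$, the whole matrix is positive definite. Start from the standard state of phase 0, scale 1 and content $\zeta^0$, with $b_2=\gamma\beta_0$ and $h=0$.

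Consider a standard state of phase $\ell$ and scale $\theta$, and put $E=\frac12L_{\ell-1}b_{\ell-1}^2$. For $t\in\{1,\frac12\}$, the variable $b_{\ell-1}$ is reset and $b_{\ell+1}$ stays zero. Also $b_\ell$ takes $t/t_\ell$ times its value in Table II. All coordinates of $y(t)$ are $O_*(\theta)$. It follows that $F(y)=E+O_*(\theta^2)$, that $y^TQy(t)=O_*(\theta^2)$, and that

$$F(y(t))=(t/t_\ell)^2\kappa_\ell\,(1+O(\sqrt\gamma))E+O_*(\theta^2),$$

where $(\kappa_0,\kappa_1,\kappa_2)=(\kappa,\kappa,\sigma^2/\kappa^2)$. Every $\kappa_\ell$ is below $1-2\alpha$, whereas $4\kappa_0>1-2\alpha$. So, for small $\gamma$ and large $L$, the line search selects exactly $t_\ell$.

Before time $k_*$, the last term of $\Lambda$ is at least $2\theta\ge c_0/3$. Hence $h$ stays zero and Lemma 4.2 applies. If $\mathcal M$ does not halt, the zero coordinate of $c$ changes at every iteration.

At time $k_*$ we have $z=0$ and $\Lambda=-\theta$. The half step leads to
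$$c=\theta\bar c^1,\qquad b_0=3\gamma\theta,\qquad h=\theta/2,$$
with all other variables zero. At this point the entries of $(y-Qy)/\theta$ are as follows.

- For $c_0,c_1,c_2$ they are $-\frac12+47\mu^2+3\gamma^2$, $\ \mu-\frac1{12}$ and $\mu^2-\frac1{12}$.
- For $b_0,b_1,b_2$ they are $\gamma(5-3L_0)$, $\ 12\gamma\mu-\frac1{12}$ and $0$.
- For $z$ they are at most $-\gamma^{-2}$.
- For $h$ the entry is $\frac12(1-M')+\frac23-2\mu$.

All are nonpositive. Thus $y(1)=0$, and this point passes test (4). ∎

The index $k_*$ is three times the running time of $\mathcal M$. Consequently, on the halting inputs, no computable function of $n_0$ bounds the onset of superlinear convergence in Theorem 5.1 or the termination time in Theorem 5.2.

## VI. A Numerical Example

Both cases of Theorem 3.3 occur in two variables, as a hand calculation shows. Take the parameters used in [1], namely $\varepsilon_0=0.5$, $\alpha=0.25$, $\tau=2.25$ and $H_0=I$. Consider

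$$\min\ \tfrac12(x_1^2+x_2^2)\quad\text{s.t.}\quad -\tfrac{13}{12}x_1\le0,\quad -\tfrac5{12}x_1-x_2\le0.$$

This is (3) with $Q=\begin{pmatrix}1&-\rho\\-\rho&1\end{pmatrix}$ and $\rho=\frac5{13}$. Let $y=-g(x)$ be small and nonzero.

If $\rho y_1\le y_2\le y_1/\rho$, then Lemma 2.1(2) gives Q-order $2.25$.

If $0\le y_2\le y_1/10$, then $T(y)=(0,\rho y_1)$. For $t=1$, the left side of (4) is below $0.08y_1^2$ and the right side exceeds $0.19y_1^2$. The next iterate is therefore $(\eta,\rho y_1+\eta)$ with $\eta=O(y_1^\tau)$. It lies in the same region with the coordinates exchanged. Hence

$$\|x^{k+1}\|/\|x^k\|\to\tfrac5{13}.$$

This contradicts Theorem 4.5 of [1] on an open set of starting points.

## VII. Conclusion

Under H2.1–H2.3, the sign rule (2) admits only two behaviors: multi-step superlinear convergence, and convergence no faster than linear. Nonnegativity of the matrix (5) is a checkable sufficient condition for the first. No decidable condition on the problem and the starting point is both necessary and sufficient. The same obstruction applies to finite termination of Armijo gradient projection.

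The undecidability results use exact arithmetic, large and ill-conditioned matrices, and specially chosen starting points. They make no claim about typical runs. We do not know the smallest number of weakly active constraints for which undecidability occurs.
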